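# APPROXIMATION OF LINEAR-QUADRATIC DIRICHLET CONTROL PROBLEMS ON CURVED DOMAINS: THE CASE OF SMALL CONTROL COST

Claude

*Autonomous unpublished manuscript*

**Abstract.** Casas and Sokolowski proved that replacing a convex plane domain of class $C^2$ by an inscribed polygon with longest side $h$ changes an optimal Dirichlet control by $O(h)$ in $L^2$, the weight $N>0$ of the control cost being fixed. We determine how far this estimate can be made uniform in $N$. We treat the Laplace equation with bounds on the control and a tracking functional whose target lies in a bounded set of $H^1$. For all $N\ge0$ the error is at most $C\big(h+h^{3/2}(N+h^{3/2}|\log h|^{1/2})^{-1/2}\big)$. Lower bounds are proved for every such domain and all polygons with $O(1/h)$ sides, in the worst case over a sufficiently large ball of targets. In this sense, the order $h$ is retained if and only if $N$ stays above a multiple of $h$, and the best rate uniform in $N$ is exactly $h^{3/4}|\log h|^{-1/4}$.

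**Key words.** Dirichlet control, curved domains, control constraints, vanishing regularization, lower error bounds

**AMS subject classifications.** 49J20, 49N10, 35J25, 65N15

## 1. Introduction

This paper concerns a Dirichlet control problem (P) on a convex domain $\Omega\subset\mathbb R^2$ with $C^2$ boundary $\Gamma$, and its counterpart (P$_h$) on an inscribed polygon $\Omega_h$ with longest side $h$. Casas and Sokolowski [5] proved, for semilinear equations and under a second order condition, that the optimal controls differ by at most $Ch$ in $L^2(\Gamma)$. Their proof divides by the weight $N$ of the control cost, and it gives no information once $N$ is of order $h$. Since $N$ is often a small regularization parameter, we ask whether the constant can be taken independent of it.

It cannot, already for the Laplace equation with a quadratic tracking functional. Let $E_M(h,N)$ be the largest error in the control among targets with $\|y_d\|_{H^1(\Omega)}\le M$, and put
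$$L=|\log h|,\qquad R=R(h,N)=\frac{h^{3/2}}{(N+h^{3/2}L^{1/2})^{1/2}} .$$
We prove that $E_M(h,N)\le C(h+R)$ for small $h$ and all $N\ge 0$, with no hypothesis on the active sets. If the polygons have $O(1/h)$ sides and $M$ is large enough, we also prove $E_M(h,N)\ge cR$ for $N\le ch$, except in the window $L^{-1/2}<Nh^{-3/2}<L^{3/2}$, where a factor $L^{1/2}$ is lost. In particular, under these assumptions,
$$\sup_{N>0}E_M(h,N)\asymp E_M(h,0)\asymp \frac{h^{3/4}}{|\log h|^{1/4}}. \tag{1.1}$$

The loss of order is caused by the control constraints. When they are inactive, every order below one holds uniformly in $N$. The polygon acts as a perturbation whose amplitude and wavelength are both of order $h$. In our examples the optimal control leaves its lower bound only on short arcs, which are sparse in measure but dense in logarithmic capacity. The negative part of the response has to be carried by these arcs, and this amplifies its $L^2$ norm.

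For fixed $N$, Casas, Günther and Mateos [3] showed by an example that the order $h$ of [5] is optimal. Finite element discretizations with fixed $N$ are analyzed in [1, 4, 7]. Langer, Löscher, Steinbach and Yang [11] couple the regularization parameter with the mesh size, for an $H^{1/2}$ control cost and the distance from the state to the target. Estimates for controls at $N=0$ usually rest on a bang-bang assumption, as in [8]. We know of no earlier estimate of the domain error for Dirichlet controls that is uniform in $N$.

Several ingredients are classical: conformal transplantation, difference quotients, and the use of Kato's inequality [10] with a monotone graph, as in [2]. The contrast between measure and capacity is familiar from perforated domains [6]. For $N>0$ our examples satisfy the hypotheses of [5], so the lower bounds apply to the class studied there. The upper bounds are proved only in the linear-quadratic case.

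The problems are transferred to the unit disc in §2 and §3. Uniform regularity and an estimate in a weak norm are obtained in §4. The upper bound is proved in §5, and the lower bounds in §6.

## 2. Control Problem (P)

We consider
$$\text{(P)}\qquad \min\ \frac12\int_\Omega (y_u-y_d)^2\,dx+\frac N2\int_\Gamma u^2\,d\sigma,\qquad \alpha\le u\le\beta\ \text{ a.e. on }\Gamma,$$
where $y_u$ is the bounded harmonic function with boundary values $u$. Our standing assumptions are the following.

**(A1)** $\Omega\subset\mathbb R^2$ is bounded and convex, $\Gamma$ is of class $C^2$, $-\infty<\alpha<\beta<\infty$, and $N\ge0$.

**(A2)** $\|y_d\|_{H^1(\Omega)}\le M$.

The functional is strictly convex, also for $N=0$, so (P) has a unique solution $\bar u$.

We fix $\gamma\in(0,1/12]$. The value $1/12$ suffices everywhere except in Proposition 5.3. Constants $C,c>0$ may depend on $\Omega,\alpha,\beta,M,\gamma$, but not on $N$, $y_d$ or the polygon. The same holds for the constants implicit in $\asymp$, and for the threshold below which $h$ is always taken.

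Let $\mathbb D$ be the unit disc and $\mathbb T$ its boundary. We write $\zeta=re^{i\theta}$, $d=1-r$ and $G_r(\theta)=G(re^{i\theta})$. The norms of $L^2(\mathbb T)$ and $L^2(\mathbb D)$ are $\|\cdot\|$ and $\|\cdot\|_{\mathbb D}$. Let $A$ be the Fourier multiplier $|k|+1$ on $\mathbb T$, and set
$$\|v\|_s=\|A^sv\|,\qquad T_t=e^{-tA},\qquad A_t=\frac{1-T_t}{t},\qquad S_t=A_tA^{-1}=\frac1t\int_0^tT_s\,ds .$$
The operator $T_t$ is convolution with a multiple $k_t$ of the Poisson kernel. This kernel has mass $e^{-t}$, and $k_t(\theta)\asymp t/(t^2+\theta^2)$ for $t\le2$, $|\theta|\le\pi$. Comparing symbols gives $0\le A_t\le\min\{A,1/t\}$ and $\|v-S_tv\|\le\|v-T_tv\|$.

Let $P:L^2(\mathbb T)\to L^2(\mathbb D)$ be the harmonic extension. Its adjoint is $P^*G=\int_0^1r^AG_r\,dr$. Hence
$$P^*P=\tfrac12A^{-1},\qquad \|Pv\|_{\mathbb D}^2=\tfrac12\|v\|_{-1/2}^2,\qquad \|P^*G\|_{1/2}\le\|G\|_{\mathbb D}, \tag{2.1}$$
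$$\|A_tP^*G\|\le t^{-1/2}\|G\|_{\mathbb D},\qquad \|A_tP^*G\|\le2\int_0^1\frac{\|G_r\|}{t+d}\,r\,dr . \tag{2.2}$$
The last inequality uses $(|k|+1)r^{|k|}\le1/d$. The trace theorem, scaling and the embedding $H^1(\mathbb D)\subset L^4(\mathbb D)$ give
$$r^{1/2}\|V_r\|_{L^q(\mathbb T)}\le C_q\|V\|_{H^1(\mathbb D)}\qquad(0<r<1,\ q<\infty). \tag{2.3}$$

Fix a conformal map $f:\mathbb D\to\Omega$ with $f'(0)>0$. By the Kellogg–Warschawski theorem [12, §3.3], $f'$ extends to a function of class $C^{9/10}(\overline{\mathbb D})$ without zeros. Thus $f$ is bi-Lipschitz and $|f''|\le Cd^{-1/10}$. Put
$$w=|f'|,\qquad W=w^2,\qquad Y=y_d\circ f,\qquad U=\bar u\circ f .$$
Multiplication by $w$ or by $1/w$ is bounded in $H^{\pm1/2}(\mathbb T)$ and in $H^1(\mathbb D)$.

The functional becomes $\frac12\int_{\mathbb D}W(PU-Y)^2+\frac N2\int_{\mathbb T}wU^2$. Therefore a function $U$ with values in $[\alpha,\beta]$ is optimal if and only if $\lambda=P^*\big(W(Y-PU)\big)$ satisfies, almost everywhere,
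$$\lambda-NwU\ \begin{cases}\le0&\text{where }U=\alpha,\\ =0&\text{where }\alpha<U<\beta,\\ \ge0&\text{where }U=\beta.\end{cases} \tag{2.4}$$

**Lemma 2.1.** *Let $U$ and $\tilde U$ satisfy (2.4) for arbitrary data $(w,W,Y)$ and $(\tilde w,\tilde W,\tilde Y)$. Assume that the weights are square integrable and bounded below by $c$, and that $WY,\tilde W\tilde Y\in L^2(\mathbb D)$. Then $z=\tilde U-U$ satisfies*
$$\|z\|_{-1/2}^2+N\|z\|^2\le C\big(\|G\|_{\mathbb D}^2+N\|\tilde w-w\|^2\big),\qquad G=\tilde W(\tilde Y-PU)-W(Y-PU).$$

*Proof.* Condition (2.4) implies
$$\big(\tilde\lambda-\lambda-N(\tilde w-w)U\big)z\ge N\tilde wz^2\quad\text{a.e.} \tag{2.5}$$
Insert $\tilde\lambda-\lambda=P^*(G-\tilde WPz)$, integrate, and use Young's inequality and (2.1). □

## 3. Control Problem (P$_h$)

Let $x_1,\dots,x_{n_h}$ be points of $\Gamma$ in counterclockwise order, with $h_j=|x_{j+1}-x_j|$ and $h=\max h_j$. We assume that they divide $\Gamma$ into arcs of length at most $2h$. They span a convex polygon $\Omega_h$ with boundary $\Gamma_h$.

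Let $\tau_j$ and $\nu_j$ be the unit tangent and outer normal of the $j$th side. The arc above this side is the graph of a function $\phi_j\ge0$. As in [5], we define $g_h:\Gamma_h\to\Gamma$ by $g_h(x_j+t\tau_j)=x_j+t\tau_j+\phi_j(t)\nu_j$. If $\tau$ is the unit tangent of $\Gamma$, then on this side
$$|g_h(x)-x|\le Ch^2,\qquad |\tau(g_h(x))-\tau_j|\le Ch,\qquad 1\le|\partial_tg_h|\le2 . \tag{3.1}$$

Problem (P$_h$) is (P) with $\Omega_h,\Gamma_h$ in place of $\Omega,\Gamma$. We denote its solution by $\bar u_h$ and set
$$e_h=\|\bar u-\bar u_h\circ g_h^{-1}\|_{L^2(\Gamma)},\qquad E_M(h,N)=\sup\{e_h:\|y_d\|_{H^1(\Omega)}\le M\}.$$

Let $f_h:\mathbb D\to\Omega_h$ be conformal with $f_h(0)=f(0)$ and $f_h'(0)>0$. Define $w_h,W_h,Y_h,U_h,\lambda_h$ as in §2. To compare the two maps, put
$$\omega=f^{-1}\circ f_h,\qquad F=\log\frac{\omega}{\zeta}\ \ (F(0)\in\mathbb R),\qquad \delta=-\operatorname{Re}F|_{\mathbb T},\qquad m(d)=h\min\Big\{\Big(\frac hd\Big)^{\gamma},\frac hd\Big\}.$$

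**Lemma 3.1.** *The following estimates hold:*
$$\delta\asymp\operatorname{dist}(f_h,\Gamma)\ \text{ on }\mathbb T,\qquad |F'|\le Cm(d),\qquad |f_h-f|\le Ch^2L, \tag{3.2}$$
$$f_h'=f'\,(1+\zeta F')\big(1+O(h^{7/4})\big),\qquad |W_h-W|\le C\big(m(d)+h^{7/4}\big), \tag{3.3}$$
$$w_h\ge c,\qquad \|w_h-w\|\le Ch, \tag{3.4}$$
$$\big\|(|f_h''|+|\nabla W_h|)_r\big\|_{L^{24/11}(\mathbb T)}\le C\big(d^{-1/4}+h^{1/2}d^{-7/12}\big), \tag{3.5}$$
$$\|Y_h\|_{H^1(\mathbb D)}\le C,\qquad \|Y_h-Y\|_{\mathbb D}\le Ch^2L . \tag{3.6}$$

*Proof.* Since $\delta=-\log|\omega|$ and $f$ is bi-Lipschitz, we have $\delta\asymp\operatorname{dist}(f_h,\Gamma)\le Ch^2$. Thus $|\operatorname{Re}F|\le Ch^2$ and $|F'|\le Ch^2/d$ in $\mathbb D$. The Schwarz–Christoffel formula reads
$$f_h'=f_h'(0)\prod_j(1-\zeta/\zeta_j)^{-\kappa_j},\qquad |\zeta_j|=1,\quad 0\le\kappa_j\le Ch,\quad\sum_j\kappa_j=2 . \tag{3.7}$$
In particular $w_h\ge f_h'(0)/4\ge c$. Define a holomorphic function $Q$ by $Q(0)=0$ and
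$$e^Q=1+\zeta F'=\frac{i\zeta f_h'(\zeta)}{i\omega f'(\omega)} . \tag{3.8}$$

On $\mathbb T\setminus\{\zeta_j\}$ the numerator has the direction of the tangent of $\Gamma_h$ at $f_h(\zeta)$. The denominator has the direction of $\tau(g_h(f_h(\zeta)))$, up to $O(h^{9/5})$. By (3.1), the boundary values of $\operatorname{Im}Q$ lie within $Ch$ of $2\pi\mathbb Z$. By (3.7), $\operatorname{Im}Q$ is bounded, and its boundary values are continuous except for jumps of size $\pi\kappa_j\le Ch$. Their mean is zero, so $|\operatorname{Im}Q|\le Ch$ in $\mathbb D$. Consequently $|Q'|\le Ch/d$.

For $d\ge h$, (3.8) gives $|Q|\le Ch^2/d$. For $d<h$, radial integration gives $|Q|\le Ch(1+\log(h/d))$. Hence
$$e^{2|Q|}-1\le Cm(d),\qquad e^{2|Q|}\le Cd^{-Ch}.$$
It follows that $|F'|\le Cm(d)$ and, by integration, $|F|\le Ch^2L$. This proves (3.2). Since $f_h'=f'(\omega)e^Fe^Q$ and $(h^2L)^{9/10}\le h^{7/4}$, we also obtain (3.3).

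By (3.7), $e^{2Q}$ belongs to the Hardy space of exponent one, and its mean is $1$. Therefore $\cos(Ch)\|e^Q\|^2\le2\pi$, and $\|F'\|^2=\|e^Q\|^2-2\pi\le Ch^2$. This gives (3.4).

Next, $f_h''/f_h'=Q'+F'+(f''/f')(\omega)\,\omega'$. The Schwarz–Pick lemma gives $|\omega'|\le2(1-|\omega|)/d$, and we have $1-|\omega|\le d+Ch^2$. Thus
$$|f_h''/f_h'|\le C(d^{-1/10}+h/d).$$
By (3.7), the $L^1(\mathbb T)$ norm of $(f_h''/f_h')_r$ is at most $C\log(2/d)$. By interpolation, its $L^{24/11}$ norm is at most $C\log(2/d)(d^{-1/10}+h^{1/2}d^{-13/24})$. Multiplying by $W_h\le Cd^{-Ch}$ yields (3.5).

The first part of (3.6) follows from the conformal invariance of the Dirichlet integral and $w_h\ge c$. For the second, we use the inequality
$$|y_d(x)-y_d(x')|\le|x-x'|\,(H(x)+H(x')),$$
which holds outside a null set for some $H$ with $\|H\|_{L^2(\Omega)}\le C\|y_d\|_{H^1(\Omega)}$; see [9]. Take $x=f_h(\zeta)$ and $x'=f(\zeta)$, and use (3.2) and $w,w_h\ge c$. □

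Since $\int_0^1m(d)^2\,dr\le Ch^3$, (3.3) implies
$$\|(W_h-W)V\|_{\mathbb D}\le Ch^{3/2}\sup_r r^{1/2}\|V_r\| . \tag{3.9}$$

## 4. Convergence Analysis

The usual bound for the controls in $H^{1/2}$ comes from the projection formula and degenerates as $N\to0$. The following substitute does not.

**Theorem 4.1.** *For $0<s\le1$ and all $N\ge0$, the Fourier coefficients of $U_h$ satisfy*
$$\sum_{1\le s|k|<2}|\hat U_h(k)|^2\le C\Big(\frac{s^2}{s+N}+s^{3/2}+hs^{1/2}\Big). \tag{4.1}$$
*The same estimate holds for $U$ without the last term.*

*Proof.* Write $V^s(\zeta)=V(e^{is}\zeta)$. Then $U_h^s$ satisfies (2.4) for the rotated data, and Lemma 2.1 applies with
$$G=W_h^s(Y_h^s-Y_h)+(W_h^s-W_h)(Y_h-PU_h).$$
By (3.3), $W_h\le C(1+hd^{-1/12})$. Together with (2.3), this shows that the annulus $d<s^3$ contributes at most $Cs^{5/2}$ to $\|G\|_{\mathbb D}^2$.

On the set $d\ge s^3$, the first term of $G$ contributes at most $Cs^2(1+hs^{-1/2})$, by (3.6). For the second term we use Hölder's inequality on each circle, with (3.5) and with (2.3) for $q=24$. It contributes at most
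$$Cs^2\int_0^{1-s^3}\big(d^{-1/2}+hd^{-7/6}\big)\,dr\le Cs^2(1+hs^{-1/2}).$$
Again by (3.5),
$$\|w_h^s-w_h\|\le2\int_{1-s}^1\|(f_h'')_r\|\,dr+s\|(f_h'')_{1-s}\|\le C\big(s^{3/4}+h^{1/2}s^{5/12}\big).$$

If $1\le s|k|<2$, then $|e^{iks}-1|\ge c$ and $(|k|+1)^{-1}\ge s/3$. So Lemma 2.1 bounds $(s+N)$ times the sum in (4.1) by
$$C\big(s^2+hs^{3/2}+N(s^{3/2}+hs^{5/6})\big).$$
This proves (4.1). For $U$, the bounds used above hold with $h=0$. □

From now on we write
$$z=U_h-U,\qquad v=\tfrac12Wz,\qquad \mu=\lambda_h-\lambda .$$

**Theorem 4.2.** *For all $N\ge0$,*
$$\|z\|_{-1/2}^2+N\|z\|^2\le C(h^3+Nh^2), \tag{4.2}$$
$$\|v-T_tv\|^2\le Ct\qquad(h^2\le t\le1). \tag{4.3}$$
*If $N\le h$, then*
$$\|v\|_{-1/2}\le Ch^{3/2},\qquad\|z\|\le Ch^{3/4}. \tag{4.4}$$

*Proof.* Apply Lemma 2.1 with $G=(W_h-W)(Y_h-PU)+W(Y_h-Y)$. Then (4.2) follows from (3.9), (2.3), (3.6) and (3.4).

Multiplying (4.1) by $\min\{1,t/s\}^2$ and summing over dyadic $s$ gives $\|z-T_tz\|^2\le C(t+ht^{1/2})$. Since $W\in C^{9/10}$, we also have $\|T_t(Wz)-WT_tz\|\le Ct^{9/10}\|z\|$. This proves (4.3).

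The first part of (4.4) follows from (4.2). For the second, take $t=h^{3/2}$ in $\|v\|\le Ct^{-1/2}\|v\|_{-1/2}+\|v-T_tv\|$. □

The next lemma shows that the conformal identification of the two boundaries can be used in place of $g_h$.

**Lemma 4.3.** *Let $B^2=h^4L^3/(N+h^2)+h^{5/2}$. Then*
$$c\|z\|-CB\le e_h\le C(\|z\|+B+h),\qquad B\le C\min\{h^{1/5}(R+h),\,hL^{3/2}\}. \tag{4.5}$$

*Proof.* The homeomorphism $\chi=f^{-1}\circ g_h\circ f_h$ of $\mathbb T$ satisfies $|\chi'|\asymp w_h\ge c$ and $|\chi(\zeta)-\zeta|\le Ct$, where $t=h^2L$. Put $V=U\circ\chi-U_h$. Then $e_h^2\asymp\int_{\mathbb T}V^2w_h$. As $V$ is bounded, (3.4) gives
$$c\|V\|^2\le e_h^2\le C(\|V\|^2+h\|V\|).$$

Let $U^0$ be the part of $U$ with frequencies $|k|<1/t$. Summing the estimate of Theorem 4.1 over dyadic $s$, we get
$$\|U\circ\chi-U\|^2\le C\big(\|U-U^0\|^2+t^2\|\partial_\theta U^0\|^2\big)\le C\Big(\frac{t^2L}{t+N}+t^{3/2}\Big)\le CB^2 .$$
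This proves the bounds for $e_h$. The bounds for $B$ hold because $h^4L^3/(N+h^2)$ is at most $h^{1/2}L^{7/2}R^2$ and at most $h^2L^3$. □

## 5. Error Estimates

**Theorem 5.1.** *Under (A1) and (A2), there exist $C$ and $h_0>0$, depending only on $\Omega,\alpha,\beta,M$, such that*
$$\|\bar u-\bar u_h\circ g_h^{-1}\|_{L^2(\Gamma)}\le C\Big(h+\frac{h^{3/2}}{(N+h^{3/2}|\log h|^{1/2})^{1/2}}\Big)$$
*for all $h\le h_0$ and all $N\ge0$.*

The order $3/4$ is already contained in (4.4). The logarithmic gain requires an equation for the error, which will also be used in §6.

**Lemma 5.2.** *Let $N\le h$, and put*
$$G_1=(W_h-W)(Y_h-PU_h),\qquad G_2=W(Y_h-Y),\qquad G_3=P(Wz)-WPz .$$
*Then*
$$\mu+A^{-1}v=\rho:=P^*(G_1+G_2+G_3),\qquad \|\mu\|_{1/2}\le Ch^{3/2}. \tag{5.1}$$
*Moreover, for $h^2\le t\le1$,*
$$\|A_tP^*G_2\|\le Ch^2Lt^{-1/2},\qquad \|A_tP^*G_3\|\le Ch^{6/5},\qquad \|A_t\rho\|\le Ch^{1-\gamma}. \tag{5.2}$$

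*Proof.* By definition, $\mu=P^*(G_1+G_2-WPz)$. By (3.6), (3.9) and Theorem 4.2, each of $G_1$, $G_2$, $WPz$ and $P(Wz)$ has norm at most $Ch^{3/2}$ in $L^2(\mathbb D)$. Now (5.1) follows from (2.1).

The bound for $G_2$ follows from (2.2) and (3.6). The Hölder continuity of $W$ gives $\|(G_3)_r\|\le Cd^{9/10}\|z\|$. We use this bound in the integral in (2.2) for $d<h^{1/2}$, and the Cauchy–Schwarz inequality for $d\ge h^{1/2}$. The result is
$$\|A_tP^*G_3\|\le C\big(h^{9/20}h^{3/4}+h^{-1/4}h^{3/2}\big)\le Ch^{6/5}.$$
Finally, (2.2), (2.3) and (3.3) give $\|A_tP^*G_1\|\le C\big(h(h/t)^\gamma+h^{7/4}L\big)\le Ch^{1-\gamma}$. □

*Proof of Theorem 5.1.* By Lemma 4.3 it suffices to show that $\|z\|\le C(h+R)$. For $N\ge h^{3/2}L^{1/2}$ this follows from (4.2). Assume that $N\le h^{3/2}L^{1/2}$.

*Step 1. A pointwise bound for $|v|$.* Put $t=h^{5/3}$ and $\tilde\mu=\mu-N(w_h-w)U$. By (5.1),
$$A_t\tilde\mu=-v+\tilde\rho,\qquad \tilde\rho=A_t\rho+(v-S_tv)-NA_t\big((w_h-w)U\big).$$
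From (5.2), (4.3) and (3.4) we get
$$\|\tilde\rho\|\le C\big(h^{11/12}+t^{1/2}+Nh/t\big)\le Ch^{4/5}.$$
By (2.5), $\tilde\mu v\ge0$. So there is a function $\sigma$ with $|\sigma|\le1$, $\sigma v=|v|$ and $\sigma\tilde\mu=|\tilde\mu|$. The positivity of $k_t$ gives Kato's inequality $\sigma A_t\tilde\mu\ge A_t|\tilde\mu|$. Therefore
$$|v|\le|\tilde\rho|-A_t|\tilde\mu| . \tag{5.3}$$
Using $A_t\le A$ and the positivity of $k_t$ once more, we find
$$\big\|A_t|\tilde\mu|\big\|_{-1/2}^2\le\langle A_t|\tilde\mu|,|\tilde\mu|\rangle\le\langle A_t\tilde\mu,\tilde\mu\rangle\le2\|\mu\|_{1/2}^2+C\frac{N^2h^2}{t}\le Ch^3 . \tag{5.4}$$

*Step 2. Summation over scales.* Apply $T_s$ to (5.3). Since $\int_0^\infty\|T_sV\|^2ds=\frac12\|V\|_{-1/2}^2$, (5.4) yields
$$\int_0^{h^{7/5}}\big\|T_s|v|\big\|^2ds\le C\big(h^{7/5}h^{8/5}+h^3\big)\le Ch^3 .$$
Let $\ell=h^{3/2}L^{-1/2}$. For $\ell\le s\le1$ we have $\ell k_{2\ell}\le Csk_{2s}$, and hence
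$$\ell\|T_\ell v\|^2\le\ell\langle T_{2\ell}|v|,|v|\rangle\le Cs\big\|T_s|v|\big\|^2 .$$
Divide by $s$ and integrate over $(\ell,h^{7/5})$. As $\log(h^{7/5}/\ell)\ge L/10$, we obtain
$$\|T_\ell v\|^2\le \frac{Ch^3}{\ell L}=C\ell.$$
With (4.3), this gives $\|v\|^2\le C\ell\le CR^2$. □

When the constraints are inactive, almost nothing is lost.

**Proposition 5.3.** *Assume (A1) and (A2). If $\alpha<\bar u<\beta$ and $\alpha<\bar u_h<\beta$ almost everywhere, then $e_h\le Ch^{1-\gamma}$ for every $\gamma\in(0,1/12]$ and small $h$, with $C$ independent of $N$.*

*Proof.* By Theorem 5.1 we may assume $N\le h$. Here (2.4) gives $\mu=2Nv/w+N(w_h-w)U_h$. Put $t=N+h^2$, $\kappa=h^{1-\gamma}$ and $V=v-A_t\rho$. Then (5.1) becomes
$$A^{-1}V+\frac{2N}wV=(\rho-S_t\rho)-\frac{2N}wA_t\rho-N(w_h-w)U_h .$$
By (5.2) and (3.4), the right-hand side has norm at most $Ct\kappa$. Testing with $V$ gives
$$\|V\|_{-1/2}^2+N\|V\|^2\le Ct\kappa\|V\|.$$
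Splitting $V$ by means of $T_{h^2}$ and using (4.3) and (5.2), we also have $h^2\|V\|^2\le C(\|V\|_{-1/2}^2+h^2\kappa^2)$. Thus $\|V\|^2\le C(\kappa\|V\|+\kappa^2)$, so $\|v\|\le C\kappa$. Lemma 4.3 completes the proof. □

**Remark 5.4.** A bound for the target in $L^\infty(\Omega)$ cannot replace (A2). Take $\Omega=\mathbb D$, $N=0$, $\beta=-\alpha=1$ and $y_d=\operatorname{Re}\zeta^k$. Both optimal controls are then traces of $y_d$. For each fixed polygon, $e_h\to\sqrt\pi$ as $k\to\infty$.

## 6. Lower Bounds

In this section we assume that the number of sides satisfies
$$n_h\le K/h, \tag{6.1}$$
which holds for quasi-uniform partitions. Constants may now also depend on $K$.

**Theorem 6.1.** *Assume (A1) and (6.1). There exist $M_0=M_0(\Omega,\alpha,\beta)$ and $c,h_0>0$ such that, for $h\le h_0$,*
$$E_{M_0}(h,N)\ge cR(h,N)\qquad\text{if }\ 0\le N\le h^{3/2}L^{-1/2}\ \text{ or }\ h^{3/2}L^{3/2}\le N\le ch .$$
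*For $N$ between these two ranges, $E_{M_0}(h,N)\ge cL^{-1/2}R(h,N)$.*

Theorems 5.1 and 6.1 have the following immediate consequence.

**Corollary 6.2.** *Assume (A1), (6.1) and $M\ge M_0$. Then (1.1) holds for small $h$. For parameters $N_h\ge0$, we have $E_M(h,N_h)=O(h)$ as $h\to0$ if and only if $\liminf_{h\to0}N_h/h>0$.*

The proof of Theorem 6.1 needs two lemmas. The first is a standard capacity estimate.

**Lemma 6.3.** *Let $J=(-D/2,D/2)$ with $D\ge4\ell$, and let $X\subset[-\ell/2,\ell/2]$ have measure at least $\ell/2$. Then*
$$\|V\|_{L^2(J)}^2\le CD\log\frac D\ell\,[V]_J^2+C\frac D\ell\|V\|_{L^2(X)}^2,\qquad [V]_J^2=\int_J\!\int_J\frac{|V(\theta)-V(s)|^2}{|\theta-s|^2}\,d\theta\,ds .$$

*Proof.* Put $X_0=X$ and $X_j=(2^{j-2}\ell,2^{j-1}\ell)$ for $1\le j\le n$, where $n$ is the largest integer with $2^n\ell\le D$. Let $V_j$ be the mean of $V$ over $X_j$. Then $|V_j-V_{j+1}|^2$ is at most $C$ times the part of $[V]_J^2$ that comes from $X_j\times X_{j+1}$. These sets are disjoint, so $|V_n-V_0|^2\le Cn[V]_J^2$. It remains to note that $\|V-V_n\|_{L^2(J)}^2\le CD[V]_J^2$ and $|V_0|^2\le2\ell^{-1}\|V\|_{L^2(X)}^2$. □

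Let $I\subset\mathbb T$ be an arc such that $\Gamma$ has positive curvature on $f(\overline I)$. Such arcs exist because the total curvature is $2\pi$. Divide $I$ into cells of equal length $D$, with centers $\theta_i$. For $\ell\le D/4$ put
$$Z=\bigcup_i[\theta_i-\ell,\theta_i+\ell],\qquad Z_i=[\theta_i-\ell/2,\theta_i+\ell/2],\qquad a=hD/\ell .$$

**Lemma 6.4.** *There exist $\varepsilon\in(0,1)$ and $h_0>0$, depending only on $\Omega,\alpha,\beta,M,K,I$, with the following property. Assume (A1), (A2), (6.1), $N\le h\le h_0$, and*

1. *$D\big(\log(D/\ell)+N/\ell\big)\le\varepsilon h$;*
2. *$U=\alpha$ on $I\setminus Z$, and $\alpha+a\le U\le\beta-a$ on every $Z_i$;*
3. *$W(Y-PU)=2|\zeta|^2-1+P\eta$ with $\|\eta\|\le\varepsilon$.*

*Then $\|z\|\ge\varepsilon h(D/\ell)^{1/2}$.*

*Proof.* Suppose that
$$\|z\|<\varepsilon h(D/\ell)^{1/2}. \tag{6.2}$$
Let $I'$ be the middle third of $I$. We measure oscillation at scale $h$ by the seminorm
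$$|V|_*=\|V-T_hV\|_{L^1(I')}\le Ch\|A_hV\| .$$
We show that $\delta$ oscillates by order $h^2$, and that neither term on the left of (5.1) can balance it. Below, the constants and the terms $o(1)$, taken as $h\to0$, are independent of $\varepsilon,D,\ell,N$ and $y_d$.

*Step 1. $|\delta|_*\ge ch^2$.* The preimage under $f_h$ of a side has length at most $Ch$. Hence the sides whose preimages lie in $I'$ have total length at least some $c_1>0$. By (6.1), those shorter than $c_1h/(2K)$ have total length at most $c_1/2$. So at least $c_1/(2h)$ of these sides have length $h_j\ge c_1h/(2K)$.

On such a side $-\phi_j''\asymp1$. By (3.2), $\delta\asymp\phi_j(t)\asymp t(h_j-t)$ at the preimage of $x_j+t\tau_j$. If an arc $J$ is the preimage of a segment of the side, then by (3.4) this segment has length
$$\int_Jw_h\le C|J|+Ch^{3/2}.$$
Thus, for fixed $\vartheta>0$ and small $h$, a segment of length $\vartheta h$ has a preimage of length at least $c\vartheta h$.

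Apply this to the middle third of the side. Since $\delta\ge0$, we get $T_h\delta\ge c_2h^2$ on the preimage of the whole side. On the preimage of an initial segment of length $\vartheta h$ we have $\delta\le C\vartheta h^2$, which is at most $c_2h^2/2$ for a suitable fixed $\vartheta$. Each of the selected sides therefore contributes at least $ch^3$ to $|\delta|_*$.

*Step 2. $|\mu+A^{-1}v+\delta|_*\le(C\varepsilon+o(1))h^2$.* By (5.2), the terms $G_2$ and $G_3$ in (5.1) contribute $o(h^2)$. By hypothesis 3,
$$G_1=\Big(\frac{W_h}W-1\Big)(2|\zeta|^2-1)+(W_h-W)\Big(\frac{P\eta}W-Pz\Big)+(W_h-W)(Y_h-Y).$$
We estimate the three terms in $L^2(\mathbb D)$.

- By (3.2), $\||F'|^2\|_{\mathbb D}\le Ch^{5/2}$ and $d\,|F'|\le Ch^2$. So (3.3) shows that the first term is $2\operatorname{Re}(\zeta F')+O(h^{7/4})$.
- The second term has norm at most $Ch^{3/2}(\varepsilon+h^{3/4})$, by (3.9) and (4.4).
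- The third term is $O(h^2L)$. On $d\ge h^4$ this follows from (3.6), because $W_h$ is bounded there. On $d<h^4$ it follows from (3.3) and (2.3).

By (2.2), we conclude that
$$\big|P^*\big(G_1-2\operatorname{Re}(\zeta F')\big)\big|_*\le(C\varepsilon+o(1))h^2 .$$
Now $\operatorname{Re}(\zeta F')=r\partial_r\operatorname{Re}F=-P(A-1)\delta$. Hence $P^*(2\operatorname{Re}(\zeta F'))=-\delta+A^{-1}\delta$. Since $|A^{-1}\delta|_*\le Ch\|\delta\|\le Ch^3$, the claim follows.

*Step 3. $|A^{-1}v|_*\le(C\varepsilon+o(1))h^2$.* Take a smooth function $0\le\xi\le1$, supported in $I$ and equal to $1$ near $\overline{I'}$. Since $U_h\ge\alpha$, hypothesis 2 shows that the negative part $v^-$ vanishes on $I\setminus Z$. Moreover $|Z|\le C\ell/D$. By (4.4) and (6.2),
$$\int\xi|v|=\int\xi v+2\int\xi v^-\le C\|v\|_{-1/2}+2|Z|^{1/2}\|v\|\le C(h^{3/2}+\varepsilon h).$$
The claim follows because
$$|A^{-1}v|_*=h\|S_hv\|_{L^1(I')}\le h\int\xi|v|+Ch^2\|v\| .$$

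*Step 4. $|\mu|_*\le(C\varepsilon^{1/2}+o(1))h^2$.* Let $X_i=\{\theta\in Z_i:|z(\theta)|<a\}$. Call the $i$th cell good if $|X_i|\ge\ell/2$, and let $\mathcal G$ be the union of the good cells. Every other cell contributes at least $a^2\ell/2$ to $\|z\|^2$. Hence (6.2) gives $|I\setminus\mathcal G|\le2\varepsilon^2$.

On $X_i$ both $U$ and $U_h$ lie strictly between $\alpha$ and $\beta$. So (2.4) gives $\mu=Nwz+N(w_h-w)U_h$ there. By (3.4), (4.2) and $N\le h$,
$$\sum_i\|\mu\|_{L^2(X_i)}^2\le CN^2(\|z\|^2+h^2)\le CNh^3 .$$
Apply Lemma 6.3 on each good cell and sum. With (5.1) and hypothesis 1 we obtain
$$\|\mu\|_{L^2(\mathcal G)}^2\le CD\Big(\log\frac D\ell+\frac N\ell\Big)h^3\le C\varepsilon h^4 .$$

Since $k_h$ has mass $e^{-h}$,
$$|\mu|_*\le\int_{I'}\!\int_{\mathbb T}k_h(\theta-s)|\mu(\theta)-\mu(s)|\,ds\,d\theta+Ch\|\mu\| .$$
The last term is $O(h^{5/2})$. The pairs in $\mathcal G\times\mathcal G$ contribute at most $2\|\mu\|_{L^1(\mathcal G)}\le C\varepsilon^{1/2}h^2$. The remaining pairs have measure at most $4\varepsilon^2+Ch$ with respect to $k_h(\theta-s)\,ds\,d\theta$. Also,
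$$\int_{\mathbb T}\!\int_{\mathbb T}k_h(\theta-s)|\mu(\theta)-\mu(s)|^2\,ds\,d\theta\le2h\|\mu\|_{1/2}^2\le Ch^4 .$$
By the Cauchy–Schwarz inequality, the remaining pairs contribute at most $C(\varepsilon+h^{1/2})h^2$.

*Step 5. Conclusion.* Steps 1–4 give $c\le C\varepsilon^{1/2}+o(1)$. This is false if first $\varepsilon$ and then $h_0$ are chosen small enough. □

*Proof of Theorem 6.1.* Fix an arc $I$ as above. Fix $\psi\in C_c^\infty(-1,1)$ with $0\le\psi\le1$ and $\psi=1$ on $[-\frac12,\frac12]$, and define
$$p(\theta)=a\sum_i\psi\Big(\frac{\theta-\theta_i}\ell\Big).$$
Direct computation for $s=0,2$ and interpolation give
$$\|p\|_s\le ChD^{1/2}\ell^{-1/2-s}\qquad(0\le s\le2). \tag{6.3}$$
We take $N\le h$, and we shall choose $4\ell\le D\le h$ so that
$$hD^{1/2}(\ell+N)\le2\ell^2 . \tag{6.4}$$
Then $h\le a\le2D^{1/2}$, so $a\to0$ as $h\to0$.

*Step 1. The target.* Mollify $\alpha w|_{\mathbb T}$ at scale $h^{4/3}$ and subtract $h/2$. Since $w\in C^{9/10}$, the resulting smooth function $b$ satisfies
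$$\alpha w-h\le b\le\alpha w,\qquad\|b\|_{1/2}\le C,\qquad\|b\|_{3/2}\le Ch^{-4/5}.$$
Put $q=b+(1+\max w)p$ and $\eta=2NAq$, and define
$$U=\max\{\alpha,q/w\},\qquad Y=PU+\frac{2|\zeta|^2-1+P\eta}{W},\qquad y_d=Y\circ f^{-1}. \tag{6.5}$$
We have $U=\alpha$ outside $Z$, $U\ge\alpha+a$ on each $Z_i$, and $U\le\alpha+Ca$ everywhere. So, for small $h$, $U$ is admissible and satisfies hypothesis 2 of Lemma 6.4.

The function $2|\zeta|^2-1$ is radial with mean zero, so $P^*$ annihilates it. Thus $\lambda=Nq$, and (2.4) holds. Hence $U\circ f^{-1}$ is the solution of (P) for this target.

By (6.3) and (6.4),
$$\|y_d\|_{H^1(\Omega)}\le C\big(1+\|q\|_{1/2}+N\|q\|_{3/2}\big)\le M_0,\qquad\|\eta\|\le C(h^{1/5}+\ell^{1/2}),$$
where $M_0$ depends only on $\Omega,\alpha,\beta$. Let $\varepsilon$ be given by Lemma 6.4 for $M=M_0$. Hypothesis 3 then holds for small $h$.

*Step 2. The parameters.* It remains to satisfy hypothesis 1 and (6.4). In each case below, $D$ is chosen in the stated interval so that $|I|/D$ is an integer.

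If $N\le h^{3/2}L^{-1/2}$, take
$$\ell=h^{3/2}L^{-1/2},\qquad \frac{\varepsilon h}{2L}\le D\le\frac{\varepsilon h}L .$$
For small $h$ we have $D\ge4\ell$, $\log(D/\ell)+N/\ell\le L$ and $hD^{1/2}\le\ell$. So both conditions hold, and Lemma 6.4 gives
$$\|z\|^2\ge\frac{\varepsilon^3h^3}{2L\ell}\ge\frac{\varepsilon^3R^2}2.$$

If $N_1:=h^{3/2}L^{3/2}\le N\le\varepsilon h/16$, put $\Lambda=\log(h/N)\in[1,L]$ and take
$$\ell=\frac N\Lambda,\qquad\frac{\varepsilon h}{4\Lambda}\le D\le\frac{\varepsilon h}{2\Lambda}.$$
Then $4\le D/\ell\le h/N$ and $N/\ell=\Lambda$, which gives hypothesis 1. Inequality (6.4) follows from $N\ge h^{3/2}\Lambda^{3/2}$. Hence
$$\|z\|^2\ge\frac{\varepsilon^3h^3}{4N}\ge\frac{\varepsilon^3R^2}4.$$

For $N$ between the two ranges, use the values of $\ell$ and $D$ that belong to $N_1$. Both conditions persist when $N$ decreases, so $\|z\|^2\ge\varepsilon^3h^3/(4N_1)\ge\varepsilon^3R^2/(4L)$.

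In all three cases $R\ge ch$, so $B\le Ch^{1/5}R$. Lemma 4.3 now transfers the lower bounds from $\|z\|$ to $e_h$. □

The targets (6.5) depend on $h$. The rate cannot be improved for individual targets either.

**Theorem 6.5.** *Assume (A1) with $N=0$. Consider a sequence of polygons with $h\to0$ that satisfies (6.1), and let $0<\Theta(h)\to0$. Then there is a fixed $y_d\in H^1(\Omega)$ such that*
$$\limsup_{h\to0}\frac{\|\bar u-\bar u_h\circ g_h^{-1}\|_{L^2(\Gamma)}}{\Theta(h)\,h^{3/4}|\log h|^{-1/4}}=\infty .$$

*Proof.* Choose disjoint arcs $I_k\subset I$, $k\ge1$. On $I_k$ we shall place a function $p_k$ of the above form, with $\|p_k\|_{1/2}\le C2^{-k}$ and height at most $(\beta-\alpha)/2$. Set
$$U=\alpha+\sum_kp_k,\qquad Y=PU+\frac{2|\zeta|^2-1}W,\qquad y_d=Y\circ f^{-1}.$$
Then $\lambda=0$, so $U$ is optimal. The norm $\|y_d\|_{H^1(\Omega)}$ has a bound $M_1$ that does not depend on the choice of the $p_k$.

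Let $\varepsilon_k$ be given by Lemma 6.4 for $I_k$ and $M_1$. For a small member $h=h^{(k)}$ of the sequence, define $p_k$ by the parameters
$$\ell=2^kh^{3/2}L^{-1/2},\qquad \frac{\varepsilon_kh}{2L}\le D\le\frac{\varepsilon_kh}L .$$
By (6.3) and $a\le D^{1/2}$, the function $p_k$ has the required size. The hypotheses of Lemma 6.4 hold on $I_k$ with $\eta=0$, whatever the other $p_j$ are. Lemmas 6.4 and 4.3 give $e_h\ge c_kh^{3/4}L^{-1/4}$ for $h=h^{(k)}$ small enough, with $c_k>0$ independent of $h^{(k)}$. It remains to choose $h^{(k)}\le1/k$ so small that $\Theta(h^{(k)})\le c_k/k$. □

**Remark 6.6.** The order $h$ also fails for targets bounded in $H^s$ with $1<s<3/2$. Take $\Omega=\mathbb D$, $N=0$ and
$$y_d=\alpha+Pp+2|\zeta|^2-1,\qquad \frac{\varepsilon h}{2L}\le D\le\frac{\varepsilon h}L,\qquad \ell=(h^2D)^{1/(2s)}.$$
By (6.3) these targets are bounded in $H^s(\mathbb D)$, independently of $\varepsilon$ and $h$. Under (6.1), Lemma 6.4 and the bound $B\le ChL^{3/2}$ give
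$$e_h\ge c\,(h^3/L)^{1/2-1/(4s)},$$
which is not $O(h)$. We do not know whether this exponent is sharp for $s>1$, or whether the order $h$ holds uniformly in $N$ for smooth targets.
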